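# ORDER-TIGHT RELAXATION BOUNDS FOR MULTICAST BEAMFORMING IN THE NEAR FIELD OF A UNIFORM LINEAR ARRAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The semidefinite relaxation of multicast beamforming is exact for a uniform linear array with far-field line-of-sight users. We determine how this exactness is lost at finite range. The array has $N\ge 8$ antennas at half-wavelength spacing, the channels are exact spherical waves, and all users are at range at least $R$, where $R$ is at least twice the aperture. Let $F$ be the Rayleigh distance divided by $R$. For a single group, we prove that the worst-case ratio of the optimal power to the value of the relaxation is $1+\Theta(\min\{F,\sqrt F\})$, with absolute constants. The main example is a triangle of narrow beams, inside which every beamformer of low power must have a null. The upper bounds are constructive and hold for any number of users. For two groups, we show that the relaxation can be feasible while the beamforming problem is not, however large $R$ is.

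## 1. INTRODUCTION

Suppose that a uniform linear array (ULA) of $N$ antennas, half a wavelength apart, sends a common stream to $M$ single-antenna users over line-of-sight channels. Take half a wavelength as the unit of length, and place the antennas at $(n,0)$, where $n\in\mathcal N:=\{-\frac{N-1}2,\ldots,\frac{N-1}2\}$. A user at $x=(x_1,x_2)$ has range $r=|x|$, direction cosine $u=x_1/r$, and electrical angle $\theta=\pi u$. Its distance from $(y,0)$ is $r_y=(r^2-2ruy+y^2)^{1/2}$, and its steering vector $\mathbf h(x)$ has entries

$$h_n(x)=(r/r_n)^{\alpha}\,e^{-j\pi(r_n-r)},\qquad n\in\mathcal N. \tag{1}$$

The choices $\alpha=0$ and $\alpha=1$ give the uniform and non-uniform spherical wave models [7]. All our results hold for both.

For $\mathbf X\succeq\mathbf 0$, let $I_{\mathbf X}(x):=\mathbf h(x)^H\mathbf X\mathbf h(x)$. A vector subscript $\mathbf w$ stands for $\mathbf w\mathbf w^H$, so that $I_{\mathbf w}=|\mathbf w^H\mathbf h|^2$. Let $\gamma_i>0$ combine the SNR target, noise power and path loss of user $i$. The beamforming problem and its semidefinite (SDP) relaxation are

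$$\mathcal P:\qquad \min_{\mathbf w\in\mathbb C^N}\ \|\mathbf w\|_2^2\qquad \text{s.t.}:\quad I_{\mathbf w}(x_i)\ge\gamma_i,\ \ \forall i\in\{1,\ldots,M\},$$

$$\mathcal S:\qquad \min_{\mathbf X\succeq\mathbf 0}\ \operatorname{trace}(\mathbf X)\qquad \text{s.t.}:\quad I_{\mathbf X}(x_i)\ge\gamma_i,\ \ \forall i\in\{1,\ldots,M\}.$$

The value of $\mathcal S$ is the power needed when any transmit covariance is allowed [3]. The ratio of the two values therefore also measures the cost of using a single beam.

As $r\to\infty$, (1) tends to the Vandermonde vector $\mathbf a(\theta)=(e^{jn\theta})_{n\in\mathcal N}$. For such vectors, Karipidis, Sidiropoulos and Luo [4, 5] used spectral factorization to show that the problem is equivalent to an SDP, even with several groups or uncertain angles. For arbitrary complex channels, the ratio is at most $8M$ and can grow linearly in $M$ [8]. For the channels (1), transmitting from one antenna gives a ratio $O(N)$. Work on the near field includes the two-user multicast capacity [12], beam designs for covering a region [13], and a multiuser relaxation whose solutions were observed to be nearly rank-one [9]. We know of no earlier bound on the ratio in terms of range.

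Throughout, $N\ge8$, $R\ge 2N$, and $\Omega_R:=\{x:|x|\ge R\}$. With aperture $D=N$ and wavelength $\lambda=2$, the Rayleigh distance $2D^2/\lambda$ equals $N^2$. Put

$$F:=N^2/R .$$

Let $\Gamma=\Gamma(N,R)$ be the supremum of the ratio of the values of $\mathcal P$ and $\mathcal S$, over all $M$, all $x_i\in\Omega_R$ and all $\gamma_i>0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Claim 1** *For all $N\ge8$ and $R\ge2N$,*

$$1+c\min\{F,\sqrt F\}\ \le\ \Gamma(N,R)\ \le\ 1+C\min\{F,\sqrt F\}. \tag{2}$$

Thus no finite range guarantees exactness, and at $R=2N$ the worst-case loss is $\Theta(\sqrt N)$. Sections 2–4 prove Claim 1, and Section 5 treats two groups.

## 2. A TRIANGLE OF BEAMS INSIDE THE RAYLEIGH DISTANCE

In our main example, the users fill a triangle, and those on its sides demand a high gain. A cheap way to serve a side is to send a wave along it. We show that every cheap solution behaves this way on average, in the sense that its phase changes by about $\pi$ per unit length of the side. Two sides are together longer than the third, so the phase winds around the triangle and the field vanishes inside. Such nulls are the wave dislocations of Nye and Berry [10].

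We will use a standard consequence of two integrations by parts. Let a smooth $A$ be supported in an interval of length $O(\ell)$, with $|A^{(\nu)}|\le Ca\ell^{-\nu}$ for $\nu=0,1,2$. If $\psi$ is real and $|\psi'|\ge c\delta$, $|\psi''|\le C\delta/\ell$, $|\psi'''|\le C\delta/\ell^2$ on that interval, then

$$\Big|\int A\,e^{j\pi\psi}\Big|\le Ca\ell\,(1+\ell\delta)^{-2}. \tag{3}$$

**Claim 2** *If $F\ge16$, there is an instance with $O(F^{7/2})$ users in $\Omega_R$ for which $\mathcal S$ has value at most $4$ and $\mathcal P$ has value at least $c\sqrt F$.*

**Proof:** Let $\Delta\subset\Omega_R$ be the closed triangle with vertices

$$z_1=(0,R),\qquad z_2=(N/12,\,2R),\qquad z_3=(0,3R).$$

Each side lies on a line $x(s)=(y_0,0)+s(e_1,e_2)$, where $y_0\in\{-N/12,\,N/4,\,0\}$ and $(e_1,e_2)$ is a unit vector with $e_2>0$ and $|e_1|\le N/(12R)$. On the side itself, $R\le s\le4R$. Writing $m=n-y_0$, the distance from antenna $n$ to $x(s)$ is

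$$d_m(s)=\big((s-e_1m)^2+e_2^2m^2\big)^{1/2}.$$

*The relaxed solution.* For each side, take the unit vector proportional to $e^{j\pi e_1m}$ on the antennas with $|m|\le\sqrt R/2$, and zero elsewhere. Since $\sqrt R\le N/4$, this window lies in the array, and it contains at least $\sqrt R/2$ antennas. On the side,

$$0\le d_m-(s-e_1m)\le m^2/R\le 1/4 .$$

The contributions of these antennas thus have phases in an arc of length $\pi/4$. Also, $|h_n|\ge4/5$ throughout $\Omega_R$. Hence this beam has gain at least $c\sqrt R$ on its side.

Take a fourth unit vector with equal weights on the antennas with $|n|\le R/N$. There are at least $R/N$ of them, and on $\Delta$ they satisfy

$$|r_n-r|=\frac{|n^2-2x_1n|}{r_n+r}\le\frac1{2F}+\frac1{12}<\frac18 .$$

This beam has gain at least $cR/N$ on $\Delta$. The sum $\mathbf X$ of the four outer products has trace $4$ and, for an absolute constant $c_1>0$,

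$$I_{\mathbf X}\ge c_1\sqrt R\ \text{ on }\partial\Delta,\qquad I_{\mathbf X}\ge c_1R/N\ \text{ on }\Delta. \tag{4}$$

*The users.* Put a user at each point of $\Delta$ whose barycentric coordinates are multiples of $1/Q$, where $Q=\lceil C_1F^{7/4}\rceil$. Its threshold is $c_1\sqrt R$ on $\partial\Delta$ and $c_1R/N$ otherwise. By (4), $\mathcal S$ has value at most $4$.

Let $\mathbf w$ be feasible for $\mathcal P$. We may assume that $\|\mathbf w\|_2^2\le\sqrt F$. Differentiating $r_n-r=(n^2-2x_1n)/(r_n+r)$ and $r/r_n=1-(r_n-r)/r_n$ gives

$$|\partial_{x_1}h_n|\le CN/R,\qquad |\partial_{x_2}h_n|\le CN^2/R^2\qquad\text{on }\Delta .$$

Each point of $\Delta$ is within $N/Q$ in $x_1$ and $2R/Q$ in $x_2$ of a user, who can be chosen on $\partial\Delta$ if the point is. Between the two, $\mathbf w^H\mathbf h$ changes by at most

$$C\sqrt N\,\|\mathbf w\|_2\,F/Q\le (C/C_1)\sqrt{R/N}.$$

Since $R/N\le\sqrt R$, a large enough absolute constant $C_1$ ensures that

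$$I_{\mathbf w}\ge c_1\sqrt R/4\ \text{ on }\partial\Delta,\qquad I_{\mathbf w}>0\ \text{ on }\Delta. \tag{5}$$

*The phase along a side.* Define the field $U(x):=e^{-j\pi r}\mathbf w^H\mathbf h(x)$. On each side,

$$U(x(s))=(r/s)^\alpha e^{-j\pi s}V(s),\qquad V(s):=\sum_n w_n^*\,(s/d_m)^\alpha e^{-j\pi(d_m-s)}. \tag{6}$$

The next Lemma limits how fast $V$ can vary. It is an array analogue of local smoothing for the Schrödinger equation [6].

**Lemma 1** *For every $\mathbf w$ and each side, $\int_R^{4R}|V'(s)|^2ds\le CN^3R^{-2}\|\mathbf w\|_2^2$.*

**Proof:** Work on $R/2\le s\le5R$, with primes denoting derivatives in $s$. Direct differentiation gives $\partial_md_m'=-e_2^2\,ms\,d_m^{-3}$. Thus $d_0'=1$ and

$$d_m'-d_k'=-e_2^2\int_k^m\mu\,s\,d_\mu^{-3}\,d\mu,\qquad (s/d_m)'=m(m-e_1s)\,d_m^{-3}. \tag{7}$$

For $|\mu|\le N$ we have $R/3\le d_\mu\le6R$. So $s\,d_\mu^{-3}$ is comparable to $R^{-2}$, and its $\nu$th derivative is $O(R^{-2-\nu})$ for $\nu\le2$. By (7) and $|e_1s|\le N$,

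$$V'=\sum_nw_n^*A_m\,e^{-j\pi(d_m-s)},\qquad |A_m^{(\nu)}|\le CN|m|R^{-2-\nu}\quad(\nu\le2).$$

It suffices to treat the terms with $m>0$ and those with $m<0$ separately. If $m$ and $k$ have the same sign, (7) shows that $\psi=d_k-d_m$ meets the conditions of (3) with $\ell=R$ and $\delta=|m^2-k^2|/R^2\ge|m||m-k|/R^2$. Fix a smooth $\zeta\ge0$ that is supported in $[1/2,5]$ and equals $1$ on $[1,4]$. Using $|k|\le N$, we get

$$\Big|\int\zeta(s/R)A_mA_k^*\,e^{j\pi(d_k-d_m)}ds\Big|\le\frac{CN^3|m|}{R^3}\Big(1+\frac{|m||m-k|}R\Big)^{-2}.$$

The differences $m-k$ are integers, so the sum over $k$ is at most $CN^3R^{-3}(|m|+R)\le CN^3R^{-2}$. The norm of a Hermitian matrix is at most its largest absolute row sum, and the Lemma follows. □

By (5), $U$ has no zero in $\Delta$, so the total change of its argument around $\partial\Delta$ is zero. The parameter $s$ increases from $z_1$ to $z_2$ and from $z_2$ to $z_3$, and decreases from $z_3$ to $z_1$. Hence (6) gives

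$$\pi\big(|z_2-z_1|+|z_3-z_2|-|z_3-z_1|\big)\le\sum_{\text{sides}}\int\frac{|V'|}{|V|}\,ds. \tag{8}$$

The left side equals $2\pi\big(\sqrt{R^2+N^2/144}-R\big)\ge cF$. By (5), $|V|\ge cR^{1/4}$ on each side. The Cauchy–Schwarz inequality and Lemma 1 therefore bound the right side by

$$CR^{-1/4}\cdot R^{1/2}\cdot N^{3/2}R^{-1}\|\mathbf w\|_2=CF^{3/4}\|\mathbf w\|_2 .$$

It follows that $\|\mathbf w\|_2^2\ge c\sqrt F$, which proves Claim 2. □

## 3. NEARLY EXACT SOLUTION FAR BEYOND THE RAYLEIGH DISTANCE

The far-field pattern $f_{\mathbf X}(\theta):=\mathbf a(\theta)^H\mathbf X\mathbf a(\theta)$ is a nonnegative trigonometric polynomial of degree less than $N$, with mean $\operatorname{trace}(\mathbf X)$. As in [4], we use spectral factorization (the Fejér–Riesz theorem): every nonnegative trigonometric polynomial of degree less than $L$ equals $f_{\mathbf w}$ for some $\mathbf w$ supported on any given $L$ consecutive antennas.

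Errors due to wavefront curvature will be measured by the local average

$$T_Lf(\theta):=\int_{\mathbb R}f(\theta+t)\,\frac{L\,dt}{\pi(1+L^2t^2)} .$$

This operator multiplies the $\ell$th Fourier coefficient by $e^{-|\ell|/L}$, so it preserves degree and mean. For $f\ge0$, comparison of the kernels gives

$$T_LT_Lf=T_{L/2}f\le2T_Lf,\qquad T_Lf(\theta+t)\le2(1+L^2t^2)\,T_Lf(\theta). \tag{9}$$

**Claim 3** *There are absolute constants $C_0\ge1$ and $F_0>0$ such that (a) $\Gamma\le1+4C_0F$ if $C_0F\le1/4$, and (b) $\Gamma\ge1+cF$ if $F\le F_0$.*

**Proof:** We first compare near-field and far-field patterns in two Lemmas. Write $p_{\mathbf w}(\theta):=\mathbf w^H\mathbf a(\theta)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-\frac34,\frac34]$ and equals $1$ on $[-\frac12,\frac12]$.

**Lemma 2** *Let $\mathbf w$ be supported on $|n|\le L/2$, and let $\phi$ be analytic with $|\phi|\le a$ on the complex disc $|y|<L$. Then*

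$$\Big|\sum_nw_n^*\phi(n)e^{jn\theta}\Big|^2\le Ca^2\,T_Lf_{\mathbf w}(\theta).$$

**Proof:** By Cauchy's estimates, $\chi(y/L)\phi(y)$ has second derivative $O(a/L^2)$ on the real line. It can therefore be written as $\int\kappa(t)e^{jyt}dt$ with $|\kappa(t)|\le CaL/(1+L^2t^2)$. The sum equals $\int\kappa(t)p_{\mathbf w}(\theta+t)\,dt$, and the Cauchy–Schwarz inequality applies. □

Let $J_{\mathbf w}:=\operatorname{Im}(p_{\mathbf w}^*p_{\mathbf w}')$, so that $J_{\mathbf w}'=\operatorname{Im}(p_{\mathbf w}^*p_{\mathbf w}'')$. This trigonometric polynomial is linear in $\mathbf w\mathbf w^H$, and we define $J_{\mathbf X}$ by linearity. With $u=\theta/\pi$, put

$$\mathcal DJ:=2\alpha uJ-\pi(1-u^2)J' .$$

**Lemma 3** *Let $1\le L\le N$ and $r\ge\max\{2N,L^2\}$, and let $\mathbf X\succeq\mathbf 0$ be supported on the antennas with $|n|\le L/2$. For an absolute constant $C_0\ge1$,*

$$|I_{\mathbf X}(x)-f_{\mathbf X}(\theta)|\le C_0\,\frac{L^2}r\,T_Lf_{\mathbf X}(\theta), \tag{10}$$

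$$\Big|I_{\mathbf X}(x)-f_{\mathbf X}(\theta)-\frac{\mathcal DJ_{\mathbf X}(\theta)}r\Big|\le C\,\frac{L^4}{r^2}\,T_Lf_{\mathbf X}(\theta). \tag{11}$$

**Proof:** By linearity, we may take $\mathbf X=\mathbf w\mathbf w^H$. The zeros of $1-2uz+z^2$ lie on the unit circle. Hence $r_y/r$ and its reciprocal are analytic in $z=y/r$ and bounded on $|z|\le3/4$, uniformly in $u$. For complex $|y|\le L$, Taylor expansion gives

$$h_y(x)e^{-jy\theta}=1+\Big[\frac{\alpha uy}r-\frac{j\pi(1-u^2)y^2}{2r}\Big]+O(L^4/r^2).$$

Correspondingly, $\mathbf w^H\mathbf h=p+\delta_1+\delta_2$, where $p=p_{\mathbf w}(\theta)$ and

$$\delta_1=-\frac{j\alpha u}{r}\,p'+\frac{j\pi(1-u^2)}{2r}\,p''.$$

Lemma 2 bounds $|p|$, $|\delta_1|$ and $|\delta_2|$ by $C(T_Lf_{\mathbf w})^{1/2}$ times $1$, $L^2/r$ and $L^4/r^2$, respectively. Expanding the squared modulus and using $2\operatorname{Re}(p^*\delta_1)=\mathcal DJ_{\mathbf w}/r$ gives both estimates. □

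*Part (a).* Let $\mathbf X$ solve $\mathcal S$, and put $f=f_{\mathbf X}$ and $\eta=C_0F\le1/4$. Let $\mathbf w$ be a spectral factor of $g:=f+4\eta T_Nf$. Its power is $(1+4\eta)\operatorname{trace}(\mathbf X)$. By (9) and (10), everywhere in $\Omega_R$,

$$I_{\mathbf w}\ge g-\eta T_Ng\ge f+\big(4\eta-\eta(1+8\eta)\big)T_Nf\ge f+\eta T_Nf\ge I_{\mathbf X}.$$

So $\mathbf w$ is feasible for $\mathcal P$.

*Part (b).* Note first that for every $\mathbf X\succeq\mathbf 0$ there is a $\mathbf w$ with

$$\|\mathbf w\|_2^2\le\Gamma\operatorname{trace}(\mathbf X),\qquad I_{\mathbf w}\ge I_{\mathbf X}\ \text{ on all of }\Omega_R. \tag{12}$$

Indeed, each point of $\Omega_R$ defines a closed subset of this compact ball, and any finitely many of these subsets intersect, by the definition of $\Gamma$.

Let $K=\lfloor N/2\rfloor$ and $K'=N-1-K$. Let $\mathbf v_1$ have weights $1,1$ on the antennas $(-K'\pm K)/2$, and let $\mathbf v_2$ have weights $1,-1$ on the antennas $(K'\pm K)/2$. All other weights are zero. Then $f_{\mathbf v_1}=2+2\cos K\theta$, $f_{\mathbf v_2}=2-2\cos K\theta$, $J_{\mathbf v_1}=-K'f_{\mathbf v_1}/2$ and $J_{\mathbf v_2}=K'f_{\mathbf v_2}/2$. The matrix $\mathbf Y:=(\mathbf v_1\mathbf v_1^H+\mathbf v_2\mathbf v_2^H)/4$ thus has trace $1$ and

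$$f_{\mathbf Y}\equiv1,\qquad J_{\mathbf Y}(\theta)=-\tfrac12K'\cos K\theta. \tag{13}$$

Suppose that (b) is false. Then there is a sequence of pairs $(N,R)$ along which $F\to0$ and $\eta:=\Gamma-1=o(F)$. For each pair, take $\mathbf w$ from (12) with $\mathbf X=\mathbf Y$. Letting $r\to\infty$ in (12) shows that $q:=f_{\mathbf w}-1$ is nonnegative. Its mean is at most $\eta$.

At least $K/4$ angles in $[-\pi/2,\pi/2]$ satisfy $\sin K\theta=-1$. The intervals of length $2\pi/K$ centered at them cover a set of measure at least $\pi/2$ within one period, and somewhere in this set $T_Nq\le4\eta$. By (9), one of these angles, which we call $\theta$, satisfies

$$q(\theta)\le C\,T_Nq(\theta)\le C\eta. \tag{14}$$

The first inequality here is Lemma 2 with $\phi=1$, applied to a spectral factor of $q$.

Put $P(z):=p_{\mathbf w}(\theta+z/N)$. Lemma 2 with $\phi(y)=e^{jyz/N}$ gives $|P(z)|\le Ce^{|z|}$ on $\mathbb C$. By Montel's theorem, we may assume that $P$ converges locally uniformly to an entire function $P_\infty$ with the same bound. On the real line $|P|\ge1$, and

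$$\int_{\mathbb R}\frac{|P(t)|^2-1}{\pi(1+t^2)}\,dt=T_Nq(\theta)\to0 .$$

Hence $|P_\infty|=1$ on the real line. It follows that $P_\infty(z)P_\infty(z^*)^*\equiv1$, so $P_\infty$ has no zeros. By Hadamard's factorization theorem, $P_\infty(z)=e^{j(\beta+\tau z)}$ with $\beta,\tau$ real and $|\tau|\le1$. Therefore

$$J_{\mathbf w}(\theta)/N\to\tau,\qquad J_{\mathbf w}'(\theta)/N^2\to0. \tag{15}$$

Now let $x$ have range $R$ and electrical angle $\theta$, so that $|u|\le1/2$. By (11), (14) and (15),

$$\frac{I_{\mathbf w}(x)-1}F\le\frac1N+o(1)\le\frac18+o(1).$$

On the other hand, $KK'\ge N(N-2)/4\ge3N^2/16$. So (11) and (13) give

$$\frac{I_{\mathbf Y}(x)-1}F=\frac{\pi(1-u^2)KK'}{2N^2}+o(1)\ge\frac{9\pi}{128}+o(1).$$

Since $9\pi/128>1/8$, this contradicts (12), and Claim 3 is proved. □

Part (a) amounts to a small change in the far-field method:

1. Solve $\mathcal S$ and compute the Fourier coefficients of $f_{\mathbf X}$, which are the diagonal sums of $\mathbf X$.
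2. Multiply the $\ell$th coefficient by $1+4C_0Fe^{-|\ell|/N}$, and take a spectral factor.

## 4. ORDER-OPTIMAL SUBARRAY SOLUTION

When $C_0F>1/4$, we transmit from a central subarray that is short enough for all users to lie in its far field. Subarrays with this property are also used in [2]. The main task is to bound the power lost by switching off the other antennas.

**Claim 4** *If $C_0F>1/4$, then $\Gamma\le C\sqrt F$.*

**Proof:** Let $L:=\max\{1,\lfloor\sqrt{R/(4C_0)}\rfloor\}$, so that $L<N$ and $c\sqrt R\le L\le\sqrt R$. Divide the direction cosines into the bins $\mathcal B_k=[k/L,(k+1)/L]$, $-L\le k<L$. The following Lemma adapts to spherical waves the argument behind Carleson's estimate for the Schrödinger maximal function [1].

**Lemma 4** *Choose at most one point $x^{(k)}\in\Omega_R$ for each $k$, with direction cosine in $\mathcal B_k$. Then $\sum_kI_{\mathbf X}(x^{(k)})\le CN\operatorname{trace}(\mathbf X)$ for every $\mathbf X\succeq\mathbf 0$.*

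**Proof:** We treat $k\ge0$ and $k<0$ separately, so any two direction cosines differ by at most $1$. Extend each steering vector to $n\in\mathcal N+\mathbb Z$ as $\chi(n/N)h_n(x)$, which leaves the entries in $\mathcal N$ unchanged. It suffices to show that the Gram matrix of the extended vectors has absolute row sums $O(N)$.

Take two of the points, $x$ and $\tilde x$, and let $\delta=|u-\tilde u|\le1$. Up to a phase, their Gram entry is

$$S=\sum_nA(n)e^{j\pi\psi(n)},\qquad\psi(y)=r_y-\tilde r_y,$$

where $A$ is supported in $|y|\le3N/4$ and $|A^{(\nu)}|\le CN^{-\nu}$ for $\nu\le2$. On this interval, put $v=-\partial_yr_y\in[-1,1]$ and $\rho=1/r_y\le2/R$. Then

$$\partial_y^2r_y=(1-v^2)\rho,\qquad\partial_y^3r_y=3v(1-v^2)\rho^2. \tag{16}$$

Thus $|\psi'(0)|=\delta$, $|\psi''|\le2/R$, $|\psi'''|\le C/R^2$ and $|\psi'|\le7/4$.

Poisson summation expresses $S$ through the integrals with phases $\psi(y)-2\nu y$, $\nu\in\mathbb Z$. For $\nu\ne0$ we have $|\psi'-2\nu|\ge|\nu|/4$, so (3) gives

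$$|S|\le|S_0|+C/N,\qquad S_0:=\int Ae^{j\pi\psi}dy .$$

We show that

$$|S_0|\le\frac{C}{N\delta^2}\ \text{ if }\delta\ge\frac{3N}R,\qquad |S_0|\le C\sqrt{N/\delta}\ \text{ for all }\delta>0. \tag{17}$$

If $\delta\ge3N/R$, then $|\psi'|\ge\delta/2$, and (3) gives the first bound. For the second, (16) yields

$$(1-v^2)(\rho-\tilde\rho)=\psi''+(v^2-\tilde v^2)\tilde\rho,$$

$$\psi'''/3=v(1-v^2)(\rho-\tilde\rho)(\rho+\tilde\rho)+\big[(v-v^3)-(\tilde v-\tilde v^3)\big]\tilde\rho^2 .$$

Since $|v-\tilde v|=|\psi'|$, it follows that $|\psi'''|\le C(|\psi''|/N+|\psi'|/N^2)$. The vector $Z=(\psi',N\psi'')$ therefore satisfies $|Z'|\le C|Z|/N$. By Gronwall's inequality, $|Z|$ is comparable to $E:=|Z(0)|\ge\delta$ on the whole interval, and $|Z'|\le CE/N$.

The interval thus splits into a bounded number of pieces, on each of which either $|\psi'|\ge cE$ or $|\psi''|\ge cE/N$. A piece of the first kind contributes at most $C\min\{N,1/E\}\le C\sqrt{N/E}$, by the trivial bound and one integration by parts. For the second kind we use van der Corput's lemma [11, Ch. VIII]: if $|\psi''|\ge\kappa>0$ on an interval, then the integral over that interval is at most $C\kappa^{-1/2}(\sup|A|+\int|A'|)$ in modulus. This also gives $C\sqrt{N/E}$, proving (17).

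Each row of the Gram matrix has at most three entries from the same or an adjacent bin, and these are $O(N)$. Bins whose indices differ by $d+1$ have $\delta\ge d/L$. By (17), the row sum is at most

$$CN+C\sum_{1\le d\le3NL/R}\sqrt{\frac{NL}d}+C\sum_{d\ge1}\frac{L^2}{Nd^2}+\frac{CL}N\ \le\ CN\Big(1+\frac L{\sqrt R}\Big)\le CN .\qquad\square$$

Given an instance, let $b_k$ be the largest threshold of a user in $\mathcal B_k$, or $0$ if there is none. With $\theta_k=\pi(k+\frac12)/L$, define

$$g_0(\theta):=\sum_kb_k\Big|\frac1L\sum_{\ell=0}^{L-1}e^{j\ell(\theta-\theta_k)}\Big|^2,\qquad g:=\pi^2\,T_Lg_0 . \tag{18}$$

We have $g_0\ge4b_k/\pi^2$ within $\pi/L$ of $\theta_k$, and the kernel of $T_L$ has mass $1/2$ on $|t|\le1/L$. Hence $g(\pi u)\ge2b_k$ for $u\in\mathcal B_k$.

Let $\mathbf w$ be a spectral factor of $g$ on $L$ consecutive antennas with $|n|\le L/2$. If $L\ge2$, then $C_0L^2/R\le1/4$, so (9) and (10) give

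$$I_{\mathbf w}\ge g-\tfrac14T_Lg\ge g/2\quad\text{on }\Omega_R .$$

If $L=1$, then $I_{\mathbf w}\ge g/2$ follows from $|h_n|\ge4/5$. In both cases $\mathbf w$ is feasible for $\mathcal P$. For any $\mathbf X$ feasible for $\mathcal S$, Lemma 4 gives

$$\|\mathbf w\|_2^2=\frac{\pi^2}L\sum_kb_k\le\frac{CN}L\operatorname{trace}(\mathbf X)\le C\sqrt F\operatorname{trace}(\mathbf X),$$

which proves Claim 4. □

The resulting algorithm solves no SDP and uses the ranges only through $R$:

1. Sort the users into the $2L$ bins and record the largest threshold in each.
2. Form $g$ from (18) and take a spectral factor on the central $L$ antennas.

**Proof of Claim 1:** The upper bound follows from Claims 3(a) and 4. The lower bound follows from Claim 3(b) when $F\le F_0$, and from Claim 2 when $F$ exceeds a large absolute constant. Between these values, use the fact that $\Gamma$ is nonincreasing in $R$, which gives $\Gamma(N,R)\ge\Gamma(N,N^2/F_0)\ge1+cF_0$. □

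The same bounds apply to the near-field version of the robust problem in [4, Sec. 4], where each constraint must hold over a set of possible positions in $\Omega_R$. By (12), the worst-case ratio for that problem is again $\Gamma$. Four users then suffice for the lower bound of Claim 2, with the three sides of $\Delta$ and $\Delta$ itself as their uncertainty sets.

## 5. NO FINITE BOUND IN THE TWO-GROUP CASE

With two groups and unit noise, a user of group $k$ at $x$ with SINR target $t$ requires $I_{\mathbf w_k}(x)\ge t\,(I_{\mathbf w_l}(x)+1)$, where $l\ne k$. The relaxation replaces each $\mathbf w_k\mathbf w_k^H$ by a matrix $\mathbf X_k\succeq\mathbf 0$. It is exact in the far field [4, 5], but Claim 1 has no counterpart here.

**Claim 5** *For every $N\ge8$ and every finite $R\ge2N$, there is a two-group instance with users in $\Omega_R$ that is infeasible, although its relaxation is feasible.*

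**Proof:** Let $\mathbf X_1=\mathbf Y$ as in (13), and let $\mathbf X_2$ place unit power on one antenna. Then $f_{\mathbf X_2}\equiv1$ and $J_{\mathbf X_2}$ is constant. By (10), after increasing $R$ we may assume that $\omega:=I_{\mathbf X_1}/I_{\mathbf X_2}$ is positive on $\Omega_R$.

Take $\epsilon\in(0,1)$ and a nonempty finite subset of $\Omega_R$. At each of its points $x$, put a user of group 1 with target $(1-\epsilon)\omega(x)$ and a user of group 2 with target $(1-\epsilon)/\omega(x)$. A large multiple of $(\mathbf X_1,\mathbf X_2)$ is feasible for the relaxation.

Suppose that all these instances have feasible beamformers. Drop the noise terms and normalize so that $\|\mathbf w_1\|_2^2+\|\mathbf w_2\|_2^2=1$. By compactness, one such pair satisfies the resulting inequalities for every $x$ and $\epsilon$. Hence

$$I_{\mathbf w_1}I_{\mathbf X_2}=I_{\mathbf w_2}I_{\mathbf X_1}\quad\text{on }\Omega_R .$$

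Expand both sides by (11) as $r\to\infty$. The leading terms give $f_{\mathbf w_1}=f_{\mathbf w_2}=:f\not\equiv0$. The terms in $1/r$ give

$$\mathcal D(J_{\mathbf w_1}-J_{\mathbf w_2})=f\cdot\mathcal D(J_{\mathbf X_1}-J_{\mathbf X_2})\quad\text{on }[-\pi,\pi].$$

Both sides are entire in $\theta$, so the identity holds on the whole real line. Replace $\theta$ by $\theta+2\pi\nu$ with $\nu$ an integer, divide by $\nu^2$, and let $\nu\to\infty$. Only the terms in $u^2$ remain, and (13) gives

$$(J_{\mathbf w_1}-J_{\mathbf w_2})'(\theta)=\tfrac12KK'f(\theta)\sin K\theta. \tag{19}$$

Let $d$ be the degree of $f$. In each of $\mathbf w_1$ and $\mathbf w_2$, the first and last nonzero entries are $d$ positions apart. So the left side of (19) has degree at most $d$, while the right side has degree $d+K$. This contradiction proves Claim 5. □

## 6. CONCLUSIONS

For a half-wavelength ULA with $N\ge8$ antennas and line-of-sight users at least two apertures away, we have determined the worst-case single-group relaxation gap up to absolute constants. Far beyond the Rayleigh distance, the relative excess power decays like $F$. Well inside that distance, the ratio grows like $\sqrt F$, and spectral factorization on a central subarray attains this order. With two groups, no finite range guarantees a finite ratio. We have not optimized the constants, and the lower bounds concern transmit power rather than computational hardness. The corresponding growth rates for planar arrays and for rank-two transmission are not settled here.
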